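# A short proof of the Khan–Barton theorem on twice-continuously differentiable McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Khan and Barton modified McCormick's product rule so that the convex and concave relaxations of a factorable function become once- or twice-continuously differentiable. Their main theorem assumes that the relaxations supplied for univariate intrinsic functions have this smoothness, respect the supplied interval bounds and, in the twice-differentiable case, have vanishing second derivatives at their designated interior extrema. It states that the modified scheme is well-defined, inclusion monotonic, coherently concave, exact on points, and smooth. It also states that the scheme converges at second order if the supplied relaxations do. This article proves that theorem, for the same construction and under the same assumptions, using three short lemmata and one induction. Each rule is read as minimizing convex estimators over a box, followed, for products, by an averaged maximum. No case analysis on the signs of interval bounds is needed, and no result from the theory of McCormick relaxations is assumed.

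**Keywords** Nonconvex optimization · McCormick relaxations · Interval analysis · Smoothing functions

**Mathematics Subject Classification (2000)** 90C26 · 65G40 · 26B25

## 1 Introduction

Deterministic methods for global optimization discard a box once they have found a large enough lower bound for the objective function on it. McCormick's scheme [8] supplies such bounds by building a convex underestimator one operation at a time. The underestimators improve as the box shrinks, and under standard assumptions their error is quadratic in its width [2], which helps to limit the cluster effect [4]. They may, however, be nonsmooth.

Khan and Barton [5] removed this nonsmoothness by weakening the product rule and placing a condition on the relaxations of univariate functions. Their main result [5, Theorem 2] shows that the resulting relaxations are smooth and keep the structural properties of the classical ones. Its proof treats each property separately for each operation, in some twenty lemmata. It also relies on the corresponding theory for the classical rules. Nonemptiness and inclusion monotonicity of products, the properties of the univariate rule, and closure under composition are taken from Scott's thesis [12, Section 2.4]. The convergence estimates for the classical rules and their compositions are taken from Schaber's thesis [11, Section 3.9].

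The following example shows how some of this work can be avoided.

*Example 1* Suppose that two quantities have interval bounds $\boldsymbol w_1,\boldsymbol w_2$ and relaxations $\boldsymbol k_1\subset\boldsymbol w_1$, $\boldsymbol k_2\subset\boldsymbol w_2$. One of McCormick's lower estimates for their product is

$$n_1=\min\{\underline w_2\underline k_1,\ \underline w_2\overline k_1\}+\min\{\underline w_1\underline k_2,\ \underline w_1\overline k_2\}-\underline w_1\underline w_2 .$$

In this form it is not evident that $n_1$ improves as the four intervals shrink. The active terms depend on the signs of $\underline w_1$ and $\underline w_2$, which may change. However,

$$n_1=\min_{s\in\boldsymbol k_1\times\boldsymbol k_2}\big(s_1s_2-(s_1-\underline w_1)(s_2-\underline w_2)\big).$$

The subtracted term is a product of two distances. It can only decrease as the bounds tighten, and it is at most quadratic in their width. Monotonicity and the order of convergence can both be read from this formula.

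The goal of this article is to prove the whole theorem in this manner. Every upper estimate is treated as a lower estimate of the negated function. Every lower estimate is obtained by minimizing convex estimators over a box and, for a product, applying a smoothed maximum. A single list of three properties survives both steps. That list implies all assertions of the theorem, including the absence of domain violations, so one induction suffices.

The ingredients have precedents. The identity in Example 1 is the classical source of the bilinear envelopes [8, 1]. Viewing a composition rule as a minimization over a box goes back to McCormick for univariate functions, and was developed in general by Tsoukalas and Mitsos [14]. Smoothing a maximum by integrating against a density is due to Chen and Mangasarian [3]. Deducing enclosure from inclusion monotonicity is Moore's argument [9], which Scott [12] carried over to McCormick objects. The splitting of the error in Lemma 3 follows the convergence analysis of Bompadre and Mitsos [2]; see also [10]. The univariate smoothness argument in Lemma 2 is that of [5, Lemmata 24 and 25]. The contribution here is the proof assembled from these ideas, and each step is proved below.

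Later work includes a continuously differentiable scheme in the multivariate framework [6, 7], and rules that accept empty arguments [15]. Those variants are not treated here. We have not found a simpler proof of [5, Theorem 2] in the later literature.

The remainder of the article is arranged as follows. Section 2 recalls the definitions. Section 3 describes the smoothed product and the properties of the smoothed maximum. Section 4 states and proves the theorem.

## 2 Background and preliminaries

This section contains the definitions of [5], in lighter notation. An order of differentiability $i\in\{1,2\}$ is fixed throughout.

### 2.1 Boxes and differentiability

A *box* $\boldsymbol x=[\underline x,\overline x]$ is a product of nonempty compact intervals. Its width $\operatorname{wid}\boldsymbol x$ is its greatest side length, and $[z]$ denotes the box $[z,z]$. The set of boxes contained in a set $D$ is denoted $\mathbb ID$.

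Consider nonnegative quantities $A,A'$ that depend on $\boldsymbol x\in\mathbb ID$, and possibly on points and boxes within $\boldsymbol x$. The notation $A=O(A')$ means that, for each $\boldsymbol q\in\mathbb ID$, there is a constant $M$ such that $A\le MA'$ whenever $\boldsymbol x\subset\boldsymbol q$.

A function is $\mathscr C^i$ on a set if it has a $\mathscr C^i$ extension to an open superset. Compositions of such functions are $\mathscr C^i$: if $\hat f$ and $\hat g$ are extensions of $f$ and $g$, then $\hat f\circ\hat g$ extends $f\circ g$ to the open set $\hat g^{-1}(\operatorname{dom}\hat f)$. A function of a box is called convex, concave, or $\mathscr C^i$ if it has that property as a function of the endpoints of the box.

### 2.2 Interval analysis

**Definition 1 (adapted from [9, 5])** A *tight interval extension* of $h:D\to\mathbb R$ is an interval-valued map $\tilde{\boldsymbol h}$ on $\mathbb ID$ such that

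$$\tilde{\boldsymbol h}([z])=[h(z)],\qquad \boldsymbol x'\subset\boldsymbol x\ \Rightarrow\ \tilde{\boldsymbol h}(\boldsymbol x')\subset\tilde{\boldsymbol h}(\boldsymbol x),\qquad \operatorname{wid}\tilde{\boldsymbol h}(\boldsymbol x)=O(\operatorname{wid}\boldsymbol x).$$

The first two conditions give $h(z)\in\tilde{\boldsymbol h}(\boldsymbol x)$ for each $z\in\boldsymbol x$. Addition and multiplication are extended by their exact ranges $\boldsymbol x_1+\boldsymbol x_2$ and $\boldsymbol x_1\boldsymbol x_2$. These extensions are tight, since both operations are Lipschitz continuous on each box.

**Definition 2 (adapted from [12, 5])** A *univariate intrinsic function* (UIF) is a function $u:D\to\mathbb R$ on an open set $D\subset\mathbb R$, supplied with a tight interval extension $\tilde{\boldsymbol u}$ and, for each $\boldsymbol x\in\mathbb ID$, with:

- a convex function $u^{\rm cv}(\boldsymbol x,\cdot)$ on $\boldsymbol x$ and a minimizer $\zeta_u^{\min}(\boldsymbol x)$ of it, and
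- a concave function $u^{\rm cc}(\boldsymbol x,\cdot)$ on $\boldsymbol x$ and a maximizer $\zeta_u^{\max}(\boldsymbol x)$ of it.

These must satisfy $u^{\rm cv}([z],z)=u(z)=u^{\rm cc}([z],z)$ and

$$u^{\rm cv}(\boldsymbol x,z)\le u^{\rm cv}(\boldsymbol x',z)\le u(z)\le u^{\rm cc}(\boldsymbol x',z)\le u^{\rm cc}(\boldsymbol x,z),\qquad z\in\boldsymbol x'\subset\boldsymbol x .$$

The following assumptions on a UIF are Assumptions 1 and 2 of [5].

**Assumption 1** *For each $\boldsymbol x\in\mathbb ID$, the functions $u^{\rm cv}(\boldsymbol x,\cdot)$ and $u^{\rm cc}(\boldsymbol x,\cdot)$ are $\mathscr C^i$ on $\boldsymbol x$, and*

$$\min\tilde{\boldsymbol u}(\boldsymbol x)\le u^{\rm cv}(\boldsymbol x,\zeta_u^{\min}(\boldsymbol x)),\qquad u^{\rm cc}(\boldsymbol x,\zeta_u^{\max}(\boldsymbol x))\le\max\tilde{\boldsymbol u}(\boldsymbol x).$$

*If $i=2$, then each of these functions has second derivative zero at its supplied extremizer, whenever that point is interior to $\boldsymbol x$.*

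**Assumption 2** *For $z\in\boldsymbol x$, both $u(z)-u^{\rm cv}(\boldsymbol x,z)$ and $u^{\rm cc}(\boldsymbol x,z)-u(z)$ are $O((\operatorname{wid}\boldsymbol x)^2)$.*

**Definition 3 (adapted from [8, 5])** A function $f:B\to\mathbb R^m$ on a nonempty set $B\subset\mathbb R^n$ is *factorable* if its components occur in a finite list of *factors* $v:B\to\mathbb R$. Each factor, with its *natural interval extension* $\tilde{\boldsymbol v}$, has one of two forms:

- $v(z)=z_j$, with $\tilde{\boldsymbol v}(\boldsymbol x)=\boldsymbol x_j$;
- $v=h\circ w$, with $\tilde{\boldsymbol v}=\tilde{\boldsymbol h}\circ\tilde{\boldsymbol w}$. Here $h:D\to\mathbb R$ is addition, multiplication, or a UIF, $w$ is a tuple of earlier factors, and $\tilde{\boldsymbol w}(\boldsymbol x)\subset D$ for every $\boldsymbol x\in\mathbb IB$.

By induction, each $\tilde{\boldsymbol v}$ is tight. Indeed, for $\boldsymbol x\subset\boldsymbol q$ the box $\tilde{\boldsymbol w}(\boldsymbol x)$ stays in the fixed box $\tilde{\boldsymbol w}(\boldsymbol q)\subset D$, so the width estimates compose.

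### 2.3 McCormick objects and relaxations

A *McCormick object* [13, 12] is a pair $(\boldsymbol x,\boldsymbol c)$ of intersecting boxes. It is *proper* if $\boldsymbol c\subset\boldsymbol x$. Inclusions between objects are understood componentwise. Define

$$\mathbb MB_{\rm prop}:=\{(\boldsymbol x,\boldsymbol c):\boldsymbol c\subset\boldsymbol x\in\mathbb IB\},\qquad \delta(\boldsymbol x,\boldsymbol c):=\operatorname{wid}\boldsymbol c+(\operatorname{wid}\boldsymbol x)^2 .$$

**Definition 4 (adapted from [11, 5])** A map $\mathscr F=(\boldsymbol f^{\rm B},\boldsymbol f^{\rm C})$ from $\mathbb MB_{\rm prop}$ to McCormick objects is a *relaxation function* for $f$ if it is:

- a *McCormick extension*: $\mathscr F([z],[z])=([f(z)],[f(z)])$ for each $z\in B$;
- *inclusion monotonic*: $(\boldsymbol x',\boldsymbol c')\subset(\boldsymbol x,\boldsymbol c)$ implies $\mathscr F(\boldsymbol x',\boldsymbol c')\subset\mathscr F(\boldsymbol x,\boldsymbol c)$;
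- *coherently concave*: $\boldsymbol f^{\rm B}(\boldsymbol x,\boldsymbol c)$ does not depend on $\boldsymbol c$, the lower endpoints of $\boldsymbol f^{\rm C}(\boldsymbol x,\cdot)$ are convex, and its upper endpoints are concave.

It is *$(1,2)$-convergent* if $\operatorname{wid}(\boldsymbol f^{\rm B}\cap\boldsymbol f^{\rm C})=O(\delta)$.

The condition on endpoints is a restatement of the inclusion used in [5],

$$\boldsymbol f^{\rm C}(\boldsymbol x,\tau\boldsymbol c+(1-\tau)\boldsymbol c')\supset\tau\boldsymbol f^{\rm C}(\boldsymbol x,\boldsymbol c)+(1-\tau)\boldsymbol f^{\rm C}(\boldsymbol x,\boldsymbol c'),\qquad\tau\in[0,1].\tag{1}$$

Sums and UIFs are handled by the classical rules. With $\operatorname{mid}$ denoting the median, these are

$$(\boldsymbol w_1,\boldsymbol k_1)+(\boldsymbol w_2,\boldsymbol k_2):=(\boldsymbol w_1+\boldsymbol w_2,\ \boldsymbol k_1+\boldsymbol k_2),\tag{2}$$

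$$\mathscr U(\boldsymbol w,\boldsymbol k):=\Big(\tilde{\boldsymbol u}(\boldsymbol w),\ \big[u^{\rm cv}(\boldsymbol w,\operatorname{mid}(\zeta_u^{\min}(\boldsymbol w),\underline k,\overline k)),\ u^{\rm cc}(\boldsymbol w,\operatorname{mid}(\zeta_u^{\max}(\boldsymbol w),\underline k,\overline k))\big]\Big).\tag{3}$$

## 3 Smoothing constructions

### 3.1 Smoothing the maximum

**Definition 5 (from [5])** Let $\mu_i(y):=0$ for $y\le0$ and $\mu_i(y):=y-1$ for $y\ge2$. For $0<y<2$, let $\mu_1(y):=y^2/4$ and $\mu_2(y):=y^3(4-y)/16$. For $p\ge0$, define

$$\gamma_i(z,a,p):=\begin{cases}\max\{z,a\},&p=0,\\ a+p\,\mu_i\big(\frac{z-a}{p}\big),&p>0,\end{cases}\qquad \nu_i(\alpha,\beta,p):=\tfrac12\big(\gamma_i(\alpha,\beta,p)+\gamma_i(\beta,\alpha,p)\big).$$

The corresponding smoothed minima are $\sigma_i(z,b,p):=-\gamma_i(-z,-b,p)$ and $\lambda_i(\alpha,\beta,p):=-\nu_i(-\alpha,-\beta,p)$.

**Lemma 1** *The function $\Phi(\alpha,\beta,a,p):=\gamma_i(\nu_i(\alpha,\beta,p),a,p)$ is convex and nondecreasing in $(\alpha,\beta,a)$, and nonincreasing in $p$. For fixed $p>0$ it is $\mathscr C^i$. Moreover,*

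$$\nu_i(\alpha,\beta,p)\le\max\{\alpha,\beta\},\qquad \max\{\alpha-3p,a\}\le\Phi(\alpha,\beta,a,p)\le\max\{\alpha,\beta,a\}.$$

*Proof* Consider the probability densities $\rho_1(t):=\frac12$ and $\rho_2(t):=\frac34t(2-t)$ on $[0,2]$, extended by zero. Differentiation gives $\mu_i'(y)=\int_0^y\rho_i(t)\,dt$. Since $\rho_1$ is bounded and $\rho_2$ is continuous, $\mu_i$ is $\mathscr C^i$. Hence $\gamma_i$, $\nu_i$, and $\Phi$ are $\mathscr C^i$ for fixed $p>0$.

Integrating again gives $\mu_i(y)=\int_0^2\max\{y-t,0\}\rho_i(t)\,dt$, and so

$$\gamma_i(z,a,p)=\int_0^2\max\{z-pt,\,a\}\,\rho_i(t)\,dt\qquad\text{for all }p\ge0 .$$

The integrand $\max\{z-pt,a\}$ is convex and nondecreasing in $(z,a)$, and nonincreasing in $p$. These properties pass to $\gamma_i$ and $\nu_i$ by averaging, and to $\Phi$ by composition. The same formula gives $\max\{z-2p,a\}\le\gamma_i(z,a,p)\le\max\{z,a\}$. Thus $\alpha-p\le\nu_i(\alpha,\beta,p)\le\max\{\alpha,\beta\}$, and the bounds on $\Phi$ follow. □

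### 3.2 Relaxing multiplication

Label the corners of a box $\boldsymbol w=\boldsymbol w_1\times\boldsymbol w_2$ as

$$e^1:=(\underline w_1,\underline w_2),\quad e^2:=(\overline w_1,\overline w_2),\quad e^3:=(\overline w_1,\underline w_2),\quad e^4:=(\underline w_1,\overline w_2).$$

The tangent plane to the product at $e^j$ is

$$P_j(\boldsymbol w,s):=e^j_2s_1+e^j_1s_2-e^j_1e^j_2=s_1s_2-(s_1-e^j_1)(s_2-e^j_2).\tag{4}$$

**Definition 6 (from [5])** Fix a constant $a_p>0$. Given proper objects $(\boldsymbol w_1,\boldsymbol k_1)$ and $(\boldsymbol w_2,\boldsymbol k_2)$, set $\boldsymbol k:=\boldsymbol k_1\times\boldsymbol k_2$, $\boldsymbol r:=\boldsymbol w_1\boldsymbol w_2$, $p:=a_p(\operatorname{wid}\boldsymbol r)^2$, and

$$n_j:=\min_{s\in\boldsymbol k}P_j(\boldsymbol w,s)\quad(j=1,2),\qquad n_j:=\max_{s\in\boldsymbol k}P_j(\boldsymbol w,s)\quad(j=3,4).$$

Form $\boldsymbol y:=[\nu_i(n_1,n_2,p),\ \lambda_i(n_3,n_4,p)]$. The *product* of the two objects is the result of *squashing* the object $(\boldsymbol r,\boldsymbol y)$, namely

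$$\big(\boldsymbol r,\ [\gamma_i(\underline y,\underline r,p),\ \sigma_i(\overline y,\overline r,p)]\big)\ \text{ if }\operatorname{wid}\boldsymbol r>0,\qquad(\boldsymbol r,\boldsymbol r)\ \text{ if }\operatorname{wid}\boldsymbol r=0 .$$

This is [5, Definition 13], where each $n_j$ is written out in interval arithmetic.

## 4 Main results

**Definition 7 (from [5])** The *natural $\mathscr C^i$ McCormick extension* of a factorable function is evaluated at $(\boldsymbol x,\boldsymbol c)\in\mathbb MB_{\rm prop}$ by assigning $(\boldsymbol x_j,\boldsymbol c_j)$ to the $j$th coordinate, and applying (2), (3), or Definition 6 to each later factor.

There are *no domain violations* if every rule receives proper objects lying in the domain of its operation, and every pair that is squashed or returned is a McCormick object.

**Theorem 1 (Theorem 2 in [5])** *Let $i\in\{1,2\}$, and let $f:B\subset\mathbb R^n\to\mathbb R^m$ be a factorable function whose UIFs satisfy Assumption 1. Its natural $\mathscr C^i$ McCormick extension $\mathscr F$ has the following properties.*

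1. *There are no domain violations in its construction on $\mathbb MB_{\rm prop}$.*
2. *It is a relaxation function for $f$.*
3. *If the UIFs also satisfy Assumption 2, then it is $(1,2)$-convergent.*
4. *If $m=1$ and $\boldsymbol x\in\mathbb IB$, then the functions $\phi_{f,\boldsymbol x}(z):=\underline f^{\rm C}(\boldsymbol x,[z])$ and $\psi_{f,\boldsymbol x}(z):=\overline f^{\rm C}(\boldsymbol x,[z])$ are $\mathscr C^i$ on $\boldsymbol x$. They are respectively a convex underestimator and a concave overestimator of $f$ there.*

The rest of this section proves the theorem, with Assumption 1 in force. Conditions marked with a star are included, both as hypotheses and as conclusions, when Assumption 2 also holds. Otherwise they are deleted; no unstarred statement depends on them. The symbol $\varepsilon$ denotes a sign $\pm1$.

### 4.1 Establishing elemental estimators

**Definition 8** An *estimator* of $h:D\to\mathbb R$ is a function $g(\boldsymbol w,s)$, defined for $s\in\boldsymbol w\in\mathbb ID$, such that:

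- **(E1)** $g(\boldsymbol w,s)\le g(\boldsymbol w',s)$ whenever $s\in\boldsymbol w'\subset\boldsymbol w$, and $g([s],s)=h(s)$;
- **(E2)** $g(\boldsymbol w,\cdot)$ is continuous and convex, and $\min_{s\in\boldsymbol k}g(\boldsymbol w,s)$ is a $\mathscr C^i$ function of the box $\boldsymbol k\subset\boldsymbol w$;
- **(E3\*)** $h(s)-g(\boldsymbol w,s)=O((\operatorname{wid}\boldsymbol w)^2)$.

**Lemma 2** *The following table lists estimators of $h$ and $-h$ for each operation $h$.*

| $h$ | estimators of $h$ | estimators of $-h$ |
|---|---|---|
| $s_1+s_2$ | $s_1+s_2$ | $-(s_1+s_2)$ |
| $s_1s_2$ | $P_1,\ P_2$ | $-P_3,\ -P_4$ |
| a UIF $u$ | $u^{\rm cv}$ | $-u^{\rm cc}$ |

*In (2) and (3), the lower endpoint and the negated upper endpoint of the second component are the minima over $\boldsymbol k$ of the two listed estimators.*

*Proof* The estimators in the first two rows are affine in $s$. For fixed $\boldsymbol w$, their minima over $\boldsymbol k$ are therefore affine in the endpoints of $\boldsymbol k$, which gives (E2). The other claims about addition are immediate.

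By (4), each listed estimator of $\varepsilon s_1s_2$ equals

$$\varepsilon s_1s_2-|s_1-e^j_1|\,|s_2-e^j_2|\qquad\text{on }\boldsymbol w .$$

Both distances are at most $\operatorname{wid}\boldsymbol w$, and neither increases when $\boldsymbol w$ shrinks around $s$. This gives (E1) and (E3\*).

For a UIF, (E1) is part of Definition 2, and (E3\*) is Assumption 2. Let $g$ be $u^{\rm cv}(\boldsymbol w,\cdot)$ or $-u^{\rm cc}(\boldsymbol w,\cdot)$, and let $\zeta$ be its supplied minimizer. By convexity, $g$ is nonincreasing to the left of $\zeta$ and nondecreasing to the right. Hence

$$\min_{\boldsymbol k}g=g(\operatorname{mid}(\zeta,\underline k,\overline k))=g(\max\{\underline k,\zeta\})+g(\min\{\overline k,\zeta\})-g(\zeta).$$

The second equality holds because one of $\max\{\underline k,\zeta\}$ and $\min\{\overline k,\zeta\}$ is the median and the other is $\zeta$.

If $\zeta$ is an endpoint of $\boldsymbol w$, then each of $g(\max\{\cdot,\zeta\})$ and $g(\min\{\cdot,\zeta\})$ agrees on $\boldsymbol w$ with $g$ or with a constant. Otherwise, each joins $g$ to the constant $g(\zeta)$ at an interior minimizer. There $g'(\zeta)=0$, and Assumption 1 gives $g''(\zeta)=0$ if $i=2$. In either case both functions are $\mathscr C^i$ on $\boldsymbol w$, which gives (E2). □

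### 4.2 Propagating lower estimates

**Definition 9** A *minorant* of $v:B\to\mathbb R$ is a function $\ell:\mathbb MB_{\rm prop}\to\mathbb R$ such that:

- **(M1)** $\ell(\boldsymbol x,\boldsymbol c)\le\ell(\boldsymbol x',\boldsymbol c')$ whenever $(\boldsymbol x',\boldsymbol c')\subset(\boldsymbol x,\boldsymbol c)$, and $\ell([z],[z])=v(z)$;
- **(M2)** $\ell(\boldsymbol x,\cdot)$ is convex and $\mathscr C^i$ for each $\boldsymbol x$;
- **(M3\*)** $v(z)-\ell(\boldsymbol x,\boldsymbol c)=O(\delta)$ for $z\in\boldsymbol c$.

A factor $v$ is *regular* if its extension is constructed without domain violations and equals $(\tilde{\boldsymbol v}(\boldsymbol x),[\ell_+,-\ell_-])$, where each $\ell_\varepsilon$ is a minorant of $\varepsilon v$ and $\ell_\varepsilon(\boldsymbol x,\boldsymbol c)\ge\min(\varepsilon\tilde{\boldsymbol v}(\boldsymbol x))$.

Comparing $(\boldsymbol x,\boldsymbol c)$ with $([z],[z])$ in (M1) shows that any minorant of $v$ satisfies

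$$\ell(\boldsymbol x,\boldsymbol c)\le v(z),\qquad z\in\boldsymbol c.\tag{5}$$

Thus, if the $\ell_\varepsilon$ are as in Definition 9, then

$$v(z)\in[\ell_+,-\ell_-]\subset\tilde{\boldsymbol v}(\boldsymbol x),\qquad z\in\boldsymbol c.\tag{6}$$

In particular, the pair $(\tilde{\boldsymbol v}(\boldsymbol x),[\ell_+,-\ell_-])$ is automatically a proper object. Adding (M3\*) for the two signs gives

$$\operatorname{wid}[\ell_+,-\ell_-]=O(\delta).\tag{7*}$$

**Lemma 3** *Let $v=h\circ w$ be a factor for which the components of $w$ are regular, and let $(\boldsymbol w,\boldsymbol k)$ be the value of their extension at $(\boldsymbol x,\boldsymbol c)$. If $g$ is an estimator of $\varepsilon h$, then*

$$\ell(\boldsymbol x,\boldsymbol c):=\min_{s\in\boldsymbol k}g(\boldsymbol w,s)$$

*is a minorant of $\varepsilon v$.*

*Proof* By (6) and Definition 3, $\boldsymbol k\subset\boldsymbol w=\tilde{\boldsymbol w}(\boldsymbol x)\subset D$, so $\ell$ is well-defined.

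(M1) When $(\boldsymbol x,\boldsymbol c)$ shrinks, so do $\boldsymbol w$ and $\boldsymbol k$. By (E1), a larger function is then minimized over a smaller set. At $([z],[z])$ we have $\boldsymbol k=\boldsymbol w=[w(z)]$, so $\ell=\varepsilon v(z)$.

(M2) Fix $\boldsymbol x$, and hence $\boldsymbol w$. The endpoints of $\boldsymbol k$ are $\mathscr C^i$ in $\boldsymbol c$, so $\ell$ is too, by (E2). Let $s$ and $s'$ attain the minimum for $\boldsymbol c$ and $\boldsymbol c'$, and let $\tau\in[0,1]$. The lower endpoints of $\boldsymbol k$ are convex and the upper ones concave, so $\tau s+(1-\tau)s'$ is feasible for $\tau\boldsymbol c+(1-\tau)\boldsymbol c'$, as in (1). Convexity of $g(\boldsymbol w,\cdot)$ then gives convexity of $\ell(\boldsymbol x,\cdot)$.

(M3\*) Let $s$ attain the minimum, and let $z\in\boldsymbol c$. Both $s$ and $w(z)$ lie in $\boldsymbol k$, so $h(s)$ and $v(z)$ lie in $\tilde{\boldsymbol h}(\boldsymbol k)$. Therefore

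$$\varepsilon v(z)-\ell\ \le\ \operatorname{wid}\tilde{\boldsymbol h}(\boldsymbol k)+\big(\varepsilon h(s)-g(\boldsymbol w,s)\big)=O(\operatorname{wid}\boldsymbol k)+O((\operatorname{wid}\boldsymbol w)^2).$$

The constants are uniform for $\boldsymbol x\subset\boldsymbol q$, because $\boldsymbol k\subset\boldsymbol w\subset\tilde{\boldsymbol w}(\boldsymbol q)$. The right-hand side is $O(\delta)$, by (7\*) and the tightness of $\tilde{\boldsymbol w}$. □

### 4.3 Establishing the main theorem

*Proof of Theorem 1* We show by induction that every factor is regular. A coordinate is regular, with $\ell_+=\underline c_j$ and $\ell_-=-\overline c_j$. Now let $v=h\circ w$, where the components of $w$ are regular. As in Lemma 3, the rule for $h$ receives a proper object $(\boldsymbol w,\boldsymbol k)$ with $\boldsymbol w\subset D$. The first component it returns is $\tilde{\boldsymbol v}(\boldsymbol x)$.

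*Sums and UIFs.* By Lemmata 2 and 3, the second component is $[\ell_+,-\ell_-]$ for minorants $\ell_\varepsilon$ of $\varepsilon v$. The bound $\ell_\varepsilon\ge\min(\varepsilon\tilde{\boldsymbol v}(\boldsymbol x))$ follows from $\boldsymbol k\subset\boldsymbol w$ for a sum, and from Assumption 1 for a UIF.

*Products.* Here $\boldsymbol r=\tilde{\boldsymbol v}(\boldsymbol x)$. Let $(\alpha,\beta):=(n_1,n_2)$ if $\varepsilon=1$, and $(\alpha,\beta):=(-n_3,-n_4)$ if $\varepsilon=-1$. By Lemmata 2 and 3, $\alpha$ and $\beta$ are minorants of $\varepsilon v$. Set

$$a:=\min(\varepsilon\boldsymbol r),\qquad \ell_\varepsilon:=\Phi(\alpha,\beta,a,p).$$

For $z\in\boldsymbol c$, each of $\alpha$, $\beta$, and $a$ is at most $\varepsilon v(z)$, by (5) and because $v(z)\in\boldsymbol r$. Lemma 1 therefore gives

$$\nu_i(\alpha,\beta,p)\le\varepsilon v(z),\qquad \max\{\alpha-3p,\,a\}\le\ell_\varepsilon\le\varepsilon v(z).\tag{8}$$

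The first inequality, taken for both signs, says that $v(z)\in\boldsymbol y$. So $(\boldsymbol r,\boldsymbol y)$ is a McCormick object and may be squashed.

If $p>0$, the result has second component $[\ell_+,-\ell_-]$, by the definitions of $\sigma_i$ and $\lambda_i$. If $p=0$, then $\boldsymbol r=[v(z)]$, and (8) forces $\ell_\varepsilon=a=\varepsilon v(z)$. So $[\ell_+,-\ell_-]=\boldsymbol r$ is again the prescribed result. The bound $\ell_\varepsilon\ge a$ is part of (8), and it remains to check that $\ell_\varepsilon$ is a minorant.

(M1) When $(\boldsymbol x,\boldsymbol c)$ shrinks, $\alpha$, $\beta$, and $a$ do not decrease, and $p$ does not increase. By Lemma 1, $\ell_\varepsilon$ does not decrease. At $([z],[z])$ we have $p=0$, so $\ell_\varepsilon=\varepsilon v(z)$.

(M2) Fixing $\boldsymbol x$ fixes $a$ and $p$. If $p=0$, then $\ell_\varepsilon$ is the constant $a$. If $p>0$, then it is a convex, nondecreasing, $\mathscr C^i$ function of the convex $\mathscr C^i$ functions $\alpha$ and $\beta$. It is therefore convex and $\mathscr C^i$.

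(M3\*) By (8), $\varepsilon v(z)-\ell_\varepsilon\le(\varepsilon v(z)-\alpha)+3p$. This is $O(\delta)$, since $\alpha$ is a minorant and $p=O((\operatorname{wid}\boldsymbol x)^2)$.

This completes the induction, and proves assertion 1. Each component of $f$ is a regular factor. Assertion 2 thus follows from (M1), the convexity in (M2), and the tightness of the natural interval extension. Assertion 3 is (7\*). Assertion 4 follows from (6) and from (M2), composed with the linear map $z\mapsto(z,z)$. □

## 5 Conclusions

The main theorem of [5] has been proved, under its original assumptions, from three facts. The smoothed maximum is an average of ordinary maxima. The error of each McCormick plane is a product of two distances. Minimizing an estimator over a box of relaxations preserves conditions (M1)–(M3\*). Nonemptiness, degenerate products, and concave overestimators then need no lemmata of their own, and no separate theory of composition is required.

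The same induction would apply to any further operation with a tight interval extension, provided that it and its negative have estimators that respect those interval bounds. For such operations, the task that remains is to construct estimators whose minima over boxes are smooth, as (E2) requires.
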